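# The de Almeida–Thouless line of the Ghatak–Sherrington model at large spin and large field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ghatak–Sherrington model with crystal field $D<0$ as the spin size $S$ tends to infinity. For inverse temperatures $\beta$ in a compact subinterval of $(0,|D|)$ and all large external fields $h$, we determine exactly when the free energy of the $S=\infty$ model is replica symmetric. As $h\to\infty$, the boundary oscillates around an explicit value $\beta_c<|D|$, so at $\beta=\beta_c$ the free energy has infinitely many phase transitions in $h$. At $h=0$, by contrast, it is replica symmetric for every $\beta<|D|$.

## 1 Introduction

The Ghatak–Sherrington (GS) model [GS77] with spin size $S\in\{1,2,\dots,\infty\}$ has configurations $\sigma\in\mathbb Z^N$ with $|\sigma_i|\le S$, and Hamiltonian
$$H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+D\sum_i\sigma_i^2+h\sum_i\sigma_i .$$
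The $g_{ij}$ are independent standard Gaussians and $h\ge0$. Let $Z_N=\sum_\sigma e^{H_N(\sigma)}$, and let $F_S$ be the limit in probability of $\frac1N\log Z_N$. **Throughout, $D<0$ and $0<\beta<|D|$.** When $S=\infty$, this keeps $Z_N$ finite with high probability, whereas $\beta>|D|$ makes it infinite.

Put $a=2|D|$ and $\Psi_{S,b}(x)=\log\sum_{|\gamma|\le S}e^{\gamma x-b\gamma^2/2}$. With $\eta\sim\mathcal N(0,1)$, define
$$\mathcal R_S(u;q,b)=\mathbb E\Psi_{S,b}(h+\beta\sqrt q\,\eta)+\frac{(b-a)u}{2}+\frac{\beta^2}{4}(u-q)^2,$$
$$\mathrm{RS}_S(u)=\inf_{0\le q\le u,\ b\in\mathbb R}\mathcal R_S(u;q,b),\qquad F_S^{\rm RS}=\sup_{0\le u\le S^2}\mathrm{RS}_S(u).$$
One always has $F_S\le F^{\rm RS}_S$. We call the model *replica symmetric* when equality holds.

At an interior critical point $(p,q,b)$, the functional equals $\mathbb E\log W+\frac{\beta^2}4(q^2-p^2)$, where $W=\exp\Psi_{S,b}(h+\beta\sqrt q\eta)$. Sheng [She24] proved a central limit theorem around this constant for small $\beta$, using the overlap concentration of [AC21]. The range of $\beta$ in [AC21] is uniform in $D$. It must therefore shrink as $S$ grows, since $D\to+\infty$ gives the Sherrington–Kirkpatrick (SK) model at inverse temperature $\beta S^2$. However, $W$ is a partial sum of a Jacobi theta series, which converges when $b>0$. We ask for which $\beta$ the formula remains correct for arbitrarily large spins.

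For the SK model, replica symmetry holds exactly up to the de Almeida–Thouless (AT) line [AT78]. Toninelli [Ton02] proved that the AT condition is necessary. Chen [Che21] proved sufficiency for centered Gaussian fields. Lopatto [Lop26] proved it for uniform fields and showed that the line is monotone. In other models the condition can be insufficient [Pan05, Section 2.1], [MS26]. For the GS model with finite $S$, see [LA82, MS85] for the stability analysis and [Pan05] for the Parisi formula.

For large spins the AT condition is again exact at large fields, but the line looks quite different. Define
$$b_*=|D|+\sqrt{D^2-\beta^2},\qquad K(b)=\frac1{b^2}\sum_{k\in\mathbb Z}\left(\frac{2\pi^2k/b}{\sinh(2\pi^2k/b)}\right)^2,$$
where the $k=0$ summand is $1$. The equation $\beta^2K(b_*)=1$ has a unique root $\beta_c\in(0,|D|)$. Let $b_c$ be the corresponding value of $b_*$.

**Theorem 1.** *Fix $D<0$ and a compact interval $I\subset(0,|D|)$ containing $\beta_c$ in its interior.*

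**(a)** *There are $h_0$ and a function $\beta_{\rm AT}:[h_0,\infty)\to I$ such that, for $\beta\in I$ and $h\ge h_0$, the model with $S=\infty$ is replica symmetric if and only if $\beta\le\beta_{\rm AT}(h)$. If $\beta\neq\beta_{\rm AT}(h)$, the same holds for every finite $S\ge S_0(\beta,D,h)$.*

**(b)** *There is $A>0$ such that, as $h\to\infty$,*
$$\beta_{\rm AT}(h)=\beta_c+A\exp\left(-\frac{2\pi^2\beta_c^2\,h^2}{b_c^2(b_c^2-\beta_c^2)}\right)\left(\cos\frac{2\pi h}{b_c}+o(1)\right).$$
*At $\beta=\beta_c$, the function $h\mapsto F_\infty$ has a point of non-analyticity in $(kb_c/2,(k+1)b_c/2)$ for every large integer $k$.*

**(c)** *For every $\beta\in(0,|D|)$, the limit of $F_\infty-h^2/(2b_*)$ as $h\to\infty$ exists. It equals $\Lambda(b_*)$ if $\beta\le\beta_c$ and is strictly smaller if $\beta>\beta_c$, where*
$$\Lambda(b)=\frac12\log\frac{2\pi}{b}-\frac{\beta^2}{4b^2}+\sum_{k\ge1}\log\bigl(1-e^{-4\pi^2k/b}\bigr).$$

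**(d)** *If $h=0$, the model is replica symmetric for every $\beta\in(0,|D|)$ and every $S\le\infty$.*

So for $\beta_c<\beta<|D|$, a large field creates a glass phase that is absent at zero field. Lemma 9 expresses the limit in (c) by a Parisi formula on the circle, valid on both sides of $\beta_c$. The theorem concerns the limiting free energy only. It does not treat fluctuations, or fields $0<h<h_0$.

The main idea is that the variance of one integer spin is a periodic function of its local field. A large $h$ produces a large overlap $q$, which spreads the local field almost uniformly over a period. The uniform law gives $\beta_c$, and its first Fourier correction gives the oscillation.

## 2 Set up

Write $\Psi_b=\Psi_{\infty,b}$ and $\omega(b)=b+\beta^2/b-a$. Then $\omega(b_*)=0$, and $\omega'(b_*)>0$ because $b_*>\beta$. Constants $c,C>0$ do not depend on $h$ or on $\beta\in I$ when $h$ is large.

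Let $\lambda\in\mathbb R$ and let $\mu:[0,u)\to[0,1]$ be a nondecreasing step function. Set $\Phi(u,\cdot)=\Psi_{S,\lambda}$. If $\mu=m$ on $[s,s')$, set
$$\Phi(s,x)=\frac1m\log\mathbb E\exp\bigl(m\,\Phi(s',x+\beta\sqrt{s'-s}\,\eta)\bigr),$$
read as an ordinary expectation when $m=0$. Where finite, $\Phi$ solves $\partial_s\Phi+\frac{\beta^2}2(\Phi''+\mu\Phi'^2)=0$. Define
$$\mathcal P_S(u;\lambda,\mu)=\Phi(0,h)+\frac{(\lambda-a)u}2-\frac{\beta^2}2\int_0^us\mu(s)\,ds,\qquad P_S(u)=\inf_{\lambda,\mu}\mathcal P_S(u;\lambda,\mu).$$
The choice $\mu=\mathbf 1_{[q,u)}$, $\lambda=b+\beta^2(u-q)$ gives $\mathcal R_S(u;q,b)$. For this $\lambda$ and $s\in[q,u]$, let $f(s)$ be the left derivative at $m=1$ of
$$m\mapsto\mathcal P_S\bigl(u;\lambda,\ m\mathbf 1_{[q,s)}+\mathbf 1_{[s,u)}\bigr).\tag{1}$$

**Proposition 2** ([Pan05, Theorems 2–4]; see also [Gue03]). *Let $S<\infty$.*

1. *$F_S=\sup_{0\le u\le S^2}P_S(u)$.*
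2. *Suppose the Gaussian part of $H_N$ is replaced by one with covariance exactly $\frac{\beta^2}{2N}\langle\sigma,\sigma'\rangle^2$, and the sum is restricted to $|\sigma|^2=uN$. Then $\frac1N\mathbb E\log Z_N\le P_S(u)$.*
3. *Let $0<q<u<S^2$, and suppose $(q,b)$ minimizes $\mathcal R_S(u;\cdot)$. If $f\le0$ on $[q,u]$, then $P_S(u)=\mathrm{RS}_S(u)$.*

Passing to $S=\infty$ is routine. Other Parisi formulas with unbounded spins appear in [CS23].

**Lemma 3.** *The limit $F_\infty$ exists and equals $\sup_uP_\infty(u)$. Moreover, $F_S\uparrow F_\infty$ and $F_S^{\rm RS}\uparrow F^{\rm RS}_\infty$.*

*Proof.* The function $\Phi$ is nondecreasing in $S$ and in $\mu$. For finite $S$ it is Lipschitz in $(\lambda,\mu)\in\mathbb R\times L^1$, by the comparison principle and $|\Phi'|\le S$. Also
$$\Psi_{S,\lambda}\ge\max(0,-\lambda S_1^2/2)\qquad\text{for }S\ge S_1.\tag{2}$$

Fix $u>0$ and take $(\lambda_S,\mu_S)$ within $1/S$ of the infimum $P_S(u)$. If $\lim_S P_S(u)<\infty$, then (2) with $S_1^2>u$ shows that $\lambda_S$ is bounded. Along a subsequence, $\lambda_S\to\lambda$ and $\mu_S\to\mu$ in $L^1$. Choose a step function $\mu'\le\mu$ close to $\mu$ in $L^1$. For every finite $S'$, evaluating at $(0,h)$,
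$$\Phi_{S',\lambda,\mu'}=\lim_S\Phi_{S',\lambda_S,\min(\mu',\mu_S)}\le\liminf_S\Phi_{S,\lambda_S,\mu_S}.$$
Letting $S'\to\infty$ and then $\mu'\to\mu$ gives $P_S(u)\uparrow P_\infty(u)$. The same argument with indicator functions gives $\mathrm{RS}_S(u)\uparrow\mathrm{RS}_\infty(u)$. At $u=0$ all these quantities vanish. Now take suprema over $u$.

For $S=\infty$, restricting the spins bounds the free energy below by each $F_S$. For the upper bound, with high probability $H_N(\sigma)\le-c|\sigma|^2+h\sum_i\sigma_i$ for all $\sigma$. Configurations with $|\sigma|^2>TN$ then contribute at most $1\le Z_N$, for a large constant $T$.

On the remaining configurations, add $\frac\beta{\sqrt{2N}}\sum_ig_{ii}\sigma_i^2$ with independent Gaussians $g_{ii}$. This changes $H_N$ by $o(N)$ with high probability, and it produces the covariance in Proposition 2(2). Apply that bound and Gaussian concentration to each of the at most $TN+1$ values of $|\sigma|^2$. ∎

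We next express $f$ through a diffusion. Take $b>0$ and a Brownian motion $B$ independent of $X_0$, and set
$$dX_r=\Psi'_{S,b+r}(X_r)\,dr+dB_r,\qquad M(r)=\mathbb E\,\Psi''_{S,b+r}(X_r)^2 .$$
Since $\partial_b\Psi=-\frac12(\Psi''+\Psi'^2)$, Itô's formula gives
$$\frac d{dr}\mathbb E\Psi'_{S,b+r}(X_r)^2=M(r)=-\frac d{dr}\mathbb E\Psi''_{S,b+r}(X_r).\tag{3}$$

**Lemma 4.** *Let $S\le\infty$. Let $(q,b)$ be a critical point of $\mathcal R_S(u;\cdot)$ with $0<q<u$ and $b>0$, and let $X_0=h+\beta\sqrt q\eta$. Then*
$$f(s)=\frac12\int_0^{\beta^2(s-q)}\!\!\int_0^t\bigl(M(t')-\beta^{-2}\bigr)\,dt'\,dt .$$

*Proof.* The critical point equations are
$$q=\mathbb E\Psi'_{S,b}(X_0)^2,\qquad u-q=\mathbb E\Psi''_{S,b}(X_0).\tag{4}$$
The process $L_r=\exp(\Psi_{S,b+r}(X_0+B_r)-\Psi_{S,b}(X_0))$ is a mixture of exponential martingales. It is the Girsanov density of $X$ relative to $X_0+B$. With $r=\beta^2(s-q)$, differentiating (1) gives
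$$f(s)=\mathbb E L_r\log L_r-\frac{\beta^2}4(s^2-q^2)=\frac12\int_0^r\Bigl(\mathbb E\Psi'_{S,b+t}(X_t)^2-q-\frac t{\beta^2}\Bigr)dt .$$
Now use (3) and (4). ∎

## 3 Proof of the main theorem

Parts (a) and (b) follow from this more precise statement.

**Theorem 5** (Theorem 1(a, b) in terms of the AT parameter). *Let $\beta\in I$ and let $h$ be large. The sup-inf defining $F^{\rm RS}_\infty$ is attained at a unique point $(p,q,b)$. Put*
$$\alpha=\beta^2\,\mathbb E\Psi_b''(h+\beta\sqrt q\eta)^2,\qquad\varepsilon=e^{-2\pi^2\beta^2q/b^2}.$$
*For $S=\infty$ and for all finite $S\ge S_0(\beta,D,h)$, replica symmetry holds if $\alpha<1$ and fails if $\alpha>1$. As $h\to\infty$, $\alpha\to\beta^2K(b_*)$ in $C^1(I)$, and*
$$\alpha=\beta^2K(b_*)-A_1(\beta)\,\varepsilon\cos\frac{2\pi h}{b_*}+O(h\varepsilon^2)\tag{5}$$
*for a continuous function $A_1>0$.*

We begin with a single spin. For $b>0$, completing the square gives
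$$\Psi_b(x)=\frac{x^2}{2b}+\ell_b\Bigl(\frac xb\Bigr),\qquad \ell_b(\xi)=\log\sum_{\gamma\in\mathbb Z}e^{-b(\gamma-\xi)^2/2}.$$
Let $V_b(\xi)=\Psi_b''(b\xi)=1/b+\ell_b''(\xi)/b^2$. Both $\ell_b$ and $V_b$ are even and $1$-periodic. Hats denote Fourier coefficients.

**Lemma 6.** *For $b>0$:*

1. *$-b/8\le\ell_b\le\ell_b(0)$, and $\int_0^1\ell_b=\Lambda(b)+\beta^2/(4b^2)$.*
2. *$V_b$ is strictly increasing on $[0,\frac12]$, with $\int_0^1V_b=1/b$ and $\int_0^1V_b^2=K(b)$.*
3. *$bK(b)$ is nonincreasing. In particular, $K'<0$.*

*Proof.* The nearest integer to $\xi$ gives the lower bound on $\ell_b$. Poisson summation gives
$$e^{\ell_b(\xi)}=\sqrt{2\pi/b}\,\sum_ke^{-2\pi^2k^2/b}e^{2\pi ik\xi},$$
and hence the upper bound. Jacobi's triple product is
$$\sum_{k\in\mathbb Z}y^{k^2}z^k=\prod_{k\ge1}(1-y^{2k})(1+y^{2k-1}z)(1+y^{2k-1}/z).$$
Taking $y=e^{-2\pi^2/b}$ and $z=e^{2\pi i\xi}$ evaluates $\int_0^1\ell_b$. Taking $y=e^{-b/2}$ and $z=e^x$ gives
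$$\Psi_b''(x)=\sum_{k\in\mathbb Z}v\bigl(x-(k+\tfrac12)b\bigr),\qquad v(x)=\frac1{4\cosh^2(x/2)}.\tag{6}$$
Since $\int v(x)e^{itx}dx=\pi t/\sinh\pi t$, we obtain
$$\widehat V_b(k)=\frac{(-1)^k}b\,\frac{2\pi^2k/b}{\sinh(2\pi^2k/b)}.$$
This gives the two integrals in part 2.

By (6), $\Psi_b''$ is an even elliptic function with periods $b$ and $2\pi i$. It has one double pole per cell, at $b/2+i\pi$. Its derivative therefore has exactly three zeros per cell, and by evenness they are $0$, $b/2$ and $i\pi$. So $V_b$ is strictly monotone on $[0,\frac12]$. It is increasing because $\widehat V_b(1)<0$.

Finally, (6) gives $bK(b)=\sum_k(v*v)(kb)$. The function $v*v$ is even and log-concave, so each term is nonincreasing in $b$. ∎

Since $b_*$ decreases in $\beta$, the function $\beta^2K(b_*)$ has a positive derivative. It tends to $0$ as $\beta\to0$, and to $D^2K(|D|)>1$ as $\beta\to|D|$. Thus $\beta_c$ exists and is unique.

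The next lemma makes the AT condition sufficient. Chen [Che21] and Lopatto [Lop26] also prove $M(r)\le M(0)$ through a correlation inequality, for Ising spins. Here the monotonicity needed for that inequality comes from a maximum principle on the circle.

**Lemma 7.** *Let $S=\infty$, let $b$ lie in a compact subset of $(0,\infty)$, and let $r_0<\infty$. There is $\delta>0$ with the following property. If $X_0/b$ modulo $1$ has a density $\nu$ with $\|\nu-1\|_\infty\le\delta$, then $M(r)\le M(0)$ for all $r\in[0,r_0]$.*

*Proof.* The process $\xi_r=X_r/(b+r)$ satisfies
$$d\xi_r=\frac{\ell'_{b+r}(\xi_r)}{(b+r)^2}\,dr+\frac{dB_r}{b+r}.\tag{7}$$
It is therefore a diffusion on $\mathbb R/\mathbb Z$, and $M(r)=\mathbb EV_{b+r}(\xi_r)^2$.

Suppose first that $\nu=1$, and write $\ell=\ell_{b+r}$. The density $\rho$ of $\xi_r$ is smooth and even, and solves $(b+r)^2\partial_r\rho=\frac12\rho''-(\ell'\rho)'$. So $y=\rho'$ satisfies
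$$(b+r)^2\partial_ry=\tfrac12y''-\ell'y'-2\ell''y-\ell'''\rho ,$$
and $y$ vanishes at $r=0$ and at $\xi\in\{0,\frac12\}$. On $[0,\frac12]$ we have $\ell'''\ge0$ by Lemma 6. The maximum principle gives $y\le0$ there.

Thus $\rho$ decreases on $[0,\frac12]$ while $V_{b+r}^2$ increases. Chebyshev's integral inequality and Lemma 6 give
$$M(r)\le K(b+r)\le\frac b{b+r}K(b)\le M(0)-cr .$$

For any fixed starting point, Itô's formula gives $|\mathbb E[V_{b+r}(\xi_r)^2\mid\xi_0]-V_b(\xi_0)^2|\le Cr$. For general $\nu$ it follows that $M(r)-M(0)\le-cr+Cr\|\nu-1\|_\infty$. Take $\delta=c/C$. ∎

We now locate the saddle point. Put $\xi_0=(h+\beta\sqrt q\eta)/b$ and $\varepsilon=e^{-2\pi^2\beta^2q/b^2}$. Every smooth periodic $\varphi$ satisfies
$$\mathbb E\varphi(\xi_0)=\sum_k\widehat\varphi(k)\,e^{2\pi ikh/b}\,\varepsilon^{k^2}.\tag{8}$$

**Lemma 8.** *For $\beta\in I$ and large $h$, every maximizing sequence of $\mathrm{RS}_\infty$ converges to one point $p$, and $\mathcal R_\infty(p;\cdot)$ has a unique minimizer $(q,b)$. The triple $(p,q,b)$ is an interior critical point of $\mathcal R_\infty$. It is analytic in $(\beta,h)$, and its $\beta$-derivative is polynomially bounded in $h$. Up to errors $O(e^{-ch^2})$,*
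$$b=b_*,\qquad p-q=\frac1{b_*},\qquad q=\frac{h^2+\int_0^1\ell_{b_*}'^{\,2}}{b_*^2-\beta^2},\qquad F_\infty^{\rm RS}=\frac{h^2}{2b_*}+\Lambda(b_*).$$

*Proof.* Write $\chi=u-q$ and $w=u/h^2$. The functional is infinite for $b\le0$. For $b>0$,
$$\mathcal R_\infty=\frac{h^2+\beta^2q}{2b}+\frac{(b-a)u}2+\frac{\beta^2\chi^2}4+\mathbb E\ell_b(\xi_0).$$
Let $G(w)=\sqrt{w+\beta^2w^2}-aw/2$. Then $G''<0$, and $G$ attains its maximum $1/(2b_*)$ at $w_*=1/(b_*^2-\beta^2)$. Choosing $\chi=0$ and $b=\sqrt{\beta^2+1/w}$ gives, for all $u$,
$$\mathrm{RS}_\infty(u)\le h^2G(w)+\ell_\beta(0).\tag{9}$$

For a lower bound, put $u'=u-\frac14$ and $\hat b=\sqrt{(h^2+\beta^2q)/u'}$. For $w$ in a compact subset of $(0,\infty)$, the bound $\ell_b\ge-b/8$ gives
$$\begin{aligned}\mathcal R_\infty&\ge\sqrt{u'(h^2+\beta^2q)}-\frac{au}2+\frac{u'(b-\hat b)^2}{2b}+\frac{\beta^2\chi^2}4\\&\ge h^2G(w)-C-\beta\chi+\frac{u'(b-\hat b)^2}{2b}+\frac{\beta^2\chi^2}4 .\end{aligned}$$
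Hence every $u$ with $\mathrm{RS}_\infty(u)\ge F^{\rm RS}_\infty-1$ has $w=w_*+O(1/h)$. For $u$ in such a window, minimizers exist, and they all satisfy $\chi=O(1)$ and $b=b_*+O(1/h)$.

Take a slightly larger box in $(u,\chi,b)$, with $\chi\ge0$. There $q\asymp h^2$, so (8) gives
$$\mathcal R_\infty=\frac{h^2}{2b}+\frac u2\,\omega(b)+\frac{\beta^2}4\Bigl(\chi-\frac1b\Bigr)^2+\Lambda(b)+O(e^{-ch^2}).\tag{10}$$
The same error bound holds for derivatives of any fixed order. Consequently
$$\mathcal R_{\chi\chi}\asymp1,\quad \mathcal R_{\chi b}=O(1),\quad \mathcal R_{bb}\asymp h^2,\quad \mathcal R_{ub}\asymp1,\quad \mathcal R_{uu},\mathcal R_{u\chi}=O(e^{-ch^2}).$$

The Hessian in $(\chi,b)$ is positive definite, so the minimizer is unique. It has $\chi>0$, because $\mathcal R_\chi<0$ at $\chi=0$. The Schur complement formula gives $\mathrm{RS}''_\infty(u)\le-c/h^2$ in the window, so the maximizer is unique as well. The full Hessian has a polynomially bounded inverse. The implicit function theorem now gives analyticity and the derivative bound.

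Stationarity in $u$ means $b=a-\beta^2\chi$. Combined with (4), this reads
$$\omega(b)=-\beta^2\bigl(\mathbb EV_b(\xi_0)-1/b\bigr).\tag{11}$$
By (8) the right side is $O(e^{-ch^2})$, which gives the estimates for $b$ and $\chi$. The estimate for $F_\infty^{\rm RS}$ then follows from (10).

Finally, $q=\mathbb E(\xi_0+\ell_b'(\xi_0)/b)^2$. The cross term is $O(e^{-ch^2})$, by Gaussian integration by parts and (8). Hence $b^2q=h^2+\beta^2q+\int_0^1\ell_b'^{\,2}+O(e^{-ch^2})$. ∎

*Proof of Theorem 5.* Let $(p,q,b)$ be as in Lemma 8. Then $\alpha=\beta^2M(0)$.

*The case $\alpha>1$.* By Lemma 4, $f(s)>0$ for some $s\in(q,p)$. So some $m<1$ in (1) gives a value strictly below $F_\infty^{\rm RS}$. Keep $q,s,m,b$ fixed and vary $u$, with $\lambda=b+\beta^2(u-q)$. Then $\Phi(0,h)$ does not change, so the value is continuous in $u$.

Thus $P_\infty$ stays a positive distance below $F^{\rm RS}_\infty$ near $p$. Away from $p$ the same is true by Lemma 8, since $P_\infty\le\mathrm{RS}_\infty$. Lemma 3 gives $F_S<F_S^{\rm RS}$ for $S=\infty$ and for all large $S$.

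*The case $\alpha<1$.* By (8), the density of $\xi_0$ modulo $1$ is $1+O(\varepsilon)$. For large $h$, Lemma 7 gives $\beta^2M(r)\le\alpha$ for $0\le r\le a$. Note that $\beta^2(p-q)=a-b<a$.

For finite $S$, let $u_S$ maximize the upper semicontinuous function $\mathrm{RS}_S$. Since $\mathrm{RS}_\infty(u_S)\ge F_S^{\rm RS}\to F_\infty^{\rm RS}$, we have $u_S\to p$. By (2), $\mathcal R_S(u_S;\cdot)$ has a minimizer $(q_S,b_S)$ for large $S$, and these minimizers are bounded. Any limit point $(q',b')$ satisfies $\mathcal R_{S'}(p;q',b')\le F_\infty^{\rm RS}$ for every finite $S'$, hence also for $S'=\infty$. By uniqueness, $(q_S,b_S)\to(q,b)$.

Let $M_S$ be the function $M$ for these parameters. We claim that $M_S\to M$ uniformly on $[0,a]$. A spin value at distance $j$ from the mode has probability at most $e^{-b_Sj(j-1)/2}$, so the variances $\Psi''_{S,b_S+r}$ are uniformly bounded. They also converge locally uniformly. Along any sequence $r_S\to r$, the mean-one densities $L_{r_S}$ of Lemma 4 converge almost surely, hence in $L^1$. This proves the claim.

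So $\beta^2M_S<1$ on $[0,\beta^2(u_S-q_S)]$ for large $S$. Lemma 4 and Proposition 2 give $F_S\ge P_S(u_S)=F_S^{\rm RS}$. Lemma 3 extends this to $S=\infty$.

*The expansion.* By (8) and (11),
$$b-b_*=\frac{2\beta^2|\widehat V_{b_*}(1)|}{\omega'(b_*)}\,\varepsilon\cos\frac{2\pi h}b+O(\varepsilon^2),\qquad \alpha=\beta^2K(b)+2\beta^2\,\widehat{V_b^2}(1)\,\varepsilon\cos\frac{2\pi h}b+O(\varepsilon^4).$$
We have $\widehat{V_b^2}(1)<0$, because $V_b^2$ is strictly increasing on $[0,\frac12]$. Since $K'<0$, the two oscillating contributions have the same sign. This proves (5) with
$$A_1=2\beta^2\left(\bigl|\widehat{V_{b_*}^2}(1)\bigr|+\frac{\beta^2\,|K'(b_*)|\,|\widehat V_{b_*}(1)|}{\omega'(b_*)}\right)>0 .$$

By (8) and the derivative bound in Lemma 8, the total $\beta$-derivatives of $\alpha-\beta^2K(b)$ and of the right side of (11) are $O(e^{-ch^2})$. Hence $b\to b_*$ and $\alpha\to\beta^2K(b_*)$ in $C^1(I)$. ∎

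We turn to the limit $h\to\infty$. Let $\mathcal C$ be the set of convex piecewise linear functions $\zeta:(-\infty,0]\to[b_*,\infty)$ that have slopes in $[0,\beta^2]$ and equal $b_*$ near $-\infty$. For such $\zeta$, solve backward on $(-\infty,0]\times\mathbb R/\mathbb Z$ the equation
$$\partial_s\phi+\frac{\beta^2\phi''+\dot\zeta\,\phi'^2}{2\zeta^2}=0,\qquad\phi(0,\cdot)=\ell_{\zeta(0)}.\tag{12}$$
Near $-\infty$ this is a heat equation, so $\phi$ tends to a constant $\phi(-\infty)$. Put
$$\mathcal Q(\zeta)=\phi(-\infty)+\frac12\int_{-\infty}^0\omega(\zeta(s))\,ds .$$

**Lemma 9.** *For every $\beta\in(0,|D|)$,*
$$\lim_{h\to\infty}\Bigl(F_\infty-\frac{h^2}{2b_*}\Bigr)=\inf_{\zeta\in\mathcal C}\mathcal Q(\zeta).$$

*Proof.* Given $(u;\lambda,\mu)$, shift time to $[-u,0]$ and set $\zeta(s)=\lambda-\beta^2\int_s^0\mu$. Write $\zeta_0=\zeta(-u)$. As long as $\zeta>0$, substitution shows that
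$$\Phi(s,x)=\frac{x^2}{2\zeta(s)}+\phi\Bigl(s,\frac x{\zeta(s)}\Bigr)+\frac{\beta^2}2\int_s^0\frac1\zeta,$$
with $\phi$ as in (12). If $\zeta_0\le0$, the terminal sum or one of the Gaussian integrals defining $\Phi$ diverges. Otherwise, integrating the penalty term by parts gives
$$\mathcal P_\infty(u;\lambda,\mu)=\frac{h^2}{2\zeta_0}+\frac12\int_{-u}^0\omega(\zeta)+\phi(-u,h/\zeta_0).\tag{13}$$

*Upper bound.* Fix $\zeta\in\mathcal C$ and restrict it to $[-u,0]$. Uniformly in $u\ge h$, (13) equals $h^2/(2b_*)+\mathcal Q(\zeta)+o(1)$. For $u\le h$, (9) gives $P_\infty(u)\le o(h^2)$.

*Lower bound.* Take $u=w_*h^2$, and take $(\lambda,\mu)$ within $1/h$ of the infimum. Put $\bar\zeta=\max(\zeta_0,\beta)$. The function $\omega$ is minimal at $\beta$ and increasing afterwards, so $\omega(\zeta)\ge\omega(\bar\zeta)$. Using $h^2+\beta^2u=ub_*^2$ in (13), we get
$$C\ge\mathcal P_\infty-\frac{h^2}{2b_*}\ge\frac{u(\bar\zeta-b_*)^2}{2\bar\zeta}+\frac12\int_{-u}^0\bigl(\omega(\zeta)-\omega(\bar\zeta)\bigr)+\phi(-u,h/\zeta_0).\tag{14}$$
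Here $\phi\ge-\lambda/8$. Since $\dot\zeta\le\beta^2$, the integral is at least $(\lambda-\bar\zeta-\beta)_+^2/(2\beta^2)$. So the last two terms sum to at least $-\bar\zeta/8-C$. It follows in turn that
$$\bar\zeta=\zeta_0\to b_*,\qquad\lambda\le C,\qquad\int(\zeta-\zeta_0)\le C,\qquad \zeta_1:=\zeta(-u/2)\to b_* .$$

Let $\hat\zeta=\max(\zeta,\zeta_1)$, extended by $\zeta_1$ to the left, and let $\hat\phi$ solve (12) for $\hat\zeta$. Dropping the term $\dot\zeta\phi'^2\ge0$ on $[-u,-u/2]$ leaves a heat flow of duration tending to infinity. Hence $\phi(-u,\cdot)\ge\hat\phi(-\infty)-o(1)$, and the right side of (14) is at least
$$\hat\phi(-\infty)+\frac12\int\bigl(\omega(\hat\zeta)-\omega(\zeta_1)\bigr)-o(1).$$

It remains to compare this with $\mathcal Q(\hat\zeta+\delta)$, where $\delta=b_*-\zeta_1\to0$ and $\hat\zeta+\delta\in\mathcal C$. The integrals differ by $O(|\delta|)$, because $\int(\hat\zeta-\zeta_1)\le C$.

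In the time variable $t=\beta^2\int_s^0\zeta^{-2}$, equation (12) becomes $\partial_t\phi=\frac12(\phi''+m(t)\phi'^2)$. Here $m$ is nonincreasing and $\int m\,dt\le1/\zeta(-\infty)$. The shift by $\delta$ changes $t$ by a factor $1+O(|\delta|)$, so it changes $m$ by $O(|\delta|)$ in $L^1$. It changes the initial datum by $O(|\delta|)$ uniformly. Since $|\phi'|\le C$ by the maximum principle, the comparison principle shows that $\phi(-\infty)$ changes by $O(|\delta|)$. ∎

At zero field we combine the subgaussian bound for centered discrete Gaussians [Ban93] with a second moment conditioned on the empirical law, as in [PWBM18].

**Lemma 10.** *If $h=0$ and $S<\infty$, then $F_S=F_S^{\rm RS}$.*

*Proof.* Let $\pi_b(\gamma)\propto e^{-b\gamma^2/2}$ on $\{|\gamma|\le S\}$, and let $u(b)$ be its variance. Truncation lowers the mean of $\cosh(\gamma x)$, so Lemma 6(1) gives
$$\Psi_{S,b}(x)\le\Psi_{S,b}(0)+\frac{x^2}{2b}.\tag{15}$$
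In particular, $u(b)\le1/b$.

Fix $b\ge b_*$. Let $Z'$ be the part of $Z_N$ coming from configurations with a prescribed empirical law, chosen to converge to $\pi_b$. Stirling's formula gives
$$\frac1N\log\mathbb EZ'\to\mathcal R_S(u(b);0,b),\qquad \limsup_N\frac1N\log\frac{\mathbb EZ'^2}{(\mathbb EZ')^2}\le\max\Bigl(\frac{\beta^2}2(\mathbb E\gamma\gamma')^2-\mathcal I\Bigr).$$
The maximum is over couplings $(\gamma,\gamma')$ of $\pi_b$ with itself, and $\mathcal I$ is their mutual information. The entropy inequality, (15) and Cauchy–Schwarz give
$$\mathcal I\ge\frac b2\,\mathbb E\bigl[\mathbb E(\gamma'\mid\gamma)^2\bigr]\ge\frac{b\,(\mathbb E\gamma\gamma')^2}{2u(b)}\ge\frac{b^2}2(\mathbb E\gamma\gamma')^2 .$$
Since $b>\beta$, the maximum is $0$. The Paley–Zygmund inequality and Gaussian concentration then give $F_S\ge\mathcal R_S(u(b);0,b)$. Varying $b\ge b_*$, and noting $\mathrm{RS}_S(0)=0$, we get $F_S\ge\mathrm{RS}_S(u)$ for all $u\le u_1:=u(b_*)$.

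For $u>u_1$, take $q=u-u_1$ and $b=b_*$. By (15),
$$\mathrm{RS}_S(u)\le\mathcal R_S(u_1;0,b_*)+\frac q2\,\omega(b_*)=\mathcal R_S(u_1;0,b_*)\le F_S .\qquad∎$$

*Proof of Theorem 1.* **(a)** By the $C^1$ convergence in Theorem 5, for large $h$ the function $\beta\mapsto\alpha$ is strictly increasing on $I$. It equals $1$ at a unique interior point $\beta_{\rm AT}(h)$. Theorem 5 settles every $\beta\ne\beta_{\rm AT}(h)$. The boundary case for $S=\infty$ follows by continuity, since $F_\infty$ is finite and convex in $\beta$ and $F_\infty^{\rm RS}$ is analytic.

**(b)** By Lemma 8, uniformly on $I$,
$$\varepsilon=(1+o(1))\,A_2(\beta)\exp\Bigl(-\frac{2\pi^2\beta^2h^2}{b_*^2(b_*^2-\beta^2)}\Bigr)$$
for a continuous function $A_2>0$. Setting $\alpha=1$ in (5) first gives $\beta_{\rm AT}(h)-\beta_c=O(e^{-ch^2})$. We may therefore replace $\beta$ by $\beta_c$ in the exponential and in the cosine, which gives the stated expansion.

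At $\beta=\beta_c$ and for large integers $j$, the difference $F_\infty-F_\infty^{\rm RS}$ vanishes near $h=jb_c$ and is negative near $h=(j+\frac12)b_c$. Since $F^{\rm RS}_\infty$ is analytic in $h$, the function $F_\infty$ cannot be analytic throughout the interval between two consecutive such points.

**(c)** The limit exists by Lemma 9. If $\beta\le\beta_c$, parts (a) and (b) give replica symmetry along a sequence $h\to\infty$. The limit is then $\Lambda(b_*)$, by Lemma 8.

Now let $\beta>\beta_c$, write $b=b_*$, and take $0<r<a-b$. Let $\zeta_m\in\mathcal C$ rise from $b$ to $b+r$ with slope $m\beta^2$, and then to $a$ with slope $\beta^2$. On the last piece, $\phi=\ell_\zeta-\frac12\log(a/\zeta)$. For $m=1$ this holds on both pieces, and it gives $\mathcal Q(\zeta_1)=\Lambda(b)$.

On the first piece, use $t=\zeta-b$ as time. Equation (12) becomes
$$\partial_t\phi+\frac{\phi''/m+\phi'^2}{2(b+t)^2}=0,$$
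and this piece contributes $\frac1{2m\beta^2}\int_0^r\omega(b+t)\,dt$ to the integral term of $\mathcal Q$. Let $\xi_t$ solve (7) with a uniform starting point. The Feynman–Kac formula, $\omega(b)=0$ and (3) give
$$\frac{\partial\mathcal Q(\zeta_m)}{\partial(1/m)}\Big|_{m=1}=\frac12\int_0^r\Bigl(\mathbb EV_{b+t}(\xi_t)-\frac1b+\frac t{\beta^2}\Bigr)dt=\frac12\int_0^r\!\!\int_0^t\bigl(\beta^{-2}-M(t')\bigr)\,dt'\,dt .$$
This is negative for small $r$, because $M(0)=K(b_*)>\beta^{-2}$. Hence $\inf\mathcal Q<\Lambda(b_*)$.

**(d)** Combine Lemmas 10 and 3. ∎
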